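\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Var}{Var}

\title{Local Minimax and Instance-Optimal\\ Quantum State Tomography at Every Batch Size}
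\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the difficulty of learning a $d$-dimensional state that lies within trace distance $R$ of a known state $\rho$, when measurements are chosen adaptively but each acts on at most $t$ copies. For the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\rho$, put
\[
 K_t=\min_{0\le s\le d}\Bigl\{t^{-1/4}\Bigl(\sum_{i\le s}\lambda_i^{1/5}\Bigr)^{5/4}+\Bigl(\sum_{i>s}\lambda_i^{1/3}\Bigr)^{3/2}\Bigr\},
\]
\[
 \Gamma_t=d(\Tr\sqrt\rho)^2+dK_t^2+d^2R+d^3\min\{R,\sqrt{R/t}\}.
\]
For all $d\ge2$, $0<R\le1$ and $n,t\ge1$, the minimax expected risk from $n$ copies and the minimax radius at confidence $2/3$ are $\Theta(\min\{R,\sqrt{\Gamma_t/n}\})$. The constants are universal and no logarithm is lost. Moreover, one adaptive procedure, given neither a center nor a radius, learns every state to a prescribed small accuracy with probability $2/3$, using the order of copies that this local bound requires at that state. Both directions rest on a staircase construction, in which each spectral scale has its own ancilla dimension. Its bosonic form gives the measurement. Its fermionic form gives, through the Pauli principle, a weighted Gill--Massar inequality for $t$-copy measurements.
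\end{abstract}
\noindent\textbf{Index terms:} Quantum state tomography, local minimax estimation, instance optimality, limited entanglement, Fisher information.

\section{Introduction}

Consider a source built to emit a known state $\rho$, whose actual output $\sigma$ is guaranteed to satisfy $T(\sigma,\rho)=\frac12\norm{\sigma-\rho}_1\le R$. Li~\cite{Li} proved that learning $\sigma$ to an accuracy $\varepsilon$ well below $R$ takes order $(d(\Tr\sqrt\rho)^2+d^2R)/\varepsilon^2$ copies. The procedure there measures all copies jointly, and the first open question of~\cite{Li} asks for the rate when only one copy, or a bounded batch, can be measured at a time.

In the worst case, batches of size $t$ require $\Theta((d^2+d^3/\sqrt t)/\varepsilon^2)$ copies~\cite{CLL,PSW,KLMR}, and the analogue under a rank bound is also known~\cite{NZ}. The hard instances for these results have flat spectra. For a general spectrum, one bounded measurement must serve many scales of eigenvalues, and the rate depends on how these scales compete for it.

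We answer the question for every center, radius, batch size and sample size, up to universal constants (Theorem~\ref{thm:main}). Three sums govern the answer: $\sum\lambda_i^{1/2}$ for collective measurements, $\sum\lambda_i^{1/3}$ for single copies, and $\sum\lambda_i^{1/5}$ in between. We also show that the center need not be known. An adaptive procedure that receives only $d$, $t$ and $\varepsilon$ attains the local rate at every state (Theorem~\ref{thm:universal}).

The converse rests on a weighted bound for the Fisher information of an arbitrary $t$-copy measurement (Proposition~\ref{prop:fisher}). The contributions of different scales enter it through the square root of a sum of squares. Bounding the scales separately would give their plain sum.

The upper bound has to realize the same addition in squares, which assigning different batches to different scales does not do. We construct one measurement that treats all scales at once. Its estimator is biased, but the bias is at most a small fraction of the quantity being estimated, so iteration removes it.

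Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:prelim} develops the tools common to both directions. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds.

\section{Problem setting and main results}\label{sec:results}

\subsection{Statistical experiment and loss}

A \emph{$t$-copy procedure} works in rounds. In each round it applies a POVM to at most $t$ fresh copies of $\sigma$ and keeps only the classical outcome. The number of copies and the POVM may depend on earlier outcomes and on private randomness. The output is a state $\widehat\sigma$. Computation is unrestricted.

Let $\cB_R(\rho)$ be the set of states within trace distance $R$ of $\rho$. Taking infima over $t$-copy procedures that know $(\rho,R)$ and use at most $n$ copies, define
\[
 \cR_{n,t}=\inf\sup_{\sigma\in\cB_R(\rho)}\E_\sigma T(\widehat\sigma,\sigma),\qquad
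 \cQ_{n,t}=\inf\,\inf\Bigl\{u:\sup_{\sigma\in\cB_R(\rho)}\Prb_\sigma\{T(\widehat\sigma,\sigma)>u\}\le\tfrac13\Bigr\}.
\]
For $\mu_1\ge\dots\ge\mu_d\ge0$, set
\[
 S(\mu)=\sum_i\mu_i^{1/2},\qquad
 K_t(\mu)=\min_{0\le s\le d}\Bigl\{t^{-1/4}\Bigl(\sum_{i\le s}\mu_i^{1/5}\Bigr)^{5/4}+\Bigl(\sum_{i>s}\mu_i^{1/3}\Bigr)^{3/2}\Bigr\}.
\]
If $\lambda$ is the ordered spectrum of $\rho$, put
\begin{equation}\label{eq:Gamma}
 \Gamma_t(\rho,R)=dS(\lambda)^2+dK_t(\lambda)^2+d^2R+d^3\min\{R,\sqrt{R/t}\}.
\end{equation}
The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants. An unadorned norm is the operator norm of a matrix or the Euclidean norm of a vector.

\begin{theorem}[Local minimax risk at every batch size]\label{thm:main}
For every $d\ge2$, every state $\rho$ on $\mathbb C^d$, every $0<R\le1$, and all integers $n,t\ge1$,
\[
 \cR_{n,t}\asymp\cQ_{n,t}\asymp\min\Bigl\{R,\sqrt{\Gamma_t(\rho,R)/n}\Bigr\}.
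\]
In particular, there is a universal $c_0>0$ such that, for $\varepsilon\le c_0R$, accuracy $\varepsilon$ at confidence $2/3$ takes $\Theta(\Gamma_t(\rho,R)/\varepsilon^2)$ copies.
\end{theorem}

\begin{theorem}[No center is needed]\label{thm:universal}
For all $d\ge2$, $t\ge1$ and $0<\varepsilon\le1$, there is a $t$-copy procedure with a data-dependent stopping time that has the following property. For every state $\sigma$, with probability at least $2/3$, it stops within $C\Gamma_t(\sigma,\varepsilon)/\varepsilon^2$ copies and its output satisfies $T(\widehat\sigma,\sigma)\le\varepsilon$.
\end{theorem}

For $\varepsilon\le c_0$, Theorem~\ref{thm:main} shows that any procedure succeeding throughout $\cB_{\varepsilon/c_0}(\sigma)$ needs this order of copies, even if it is designed for that ball alone. This is the sense in which Theorem~\ref{thm:universal} is instance optimal.

\subsection{Consequences and representative centers}

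At $t=1$, H\"older's inequality reduces~\eqref{eq:Gamma} to $\Gamma_1\asymp d(\Tr\rho^{1/3})^3+d^3R$. As $t\to\infty$ it becomes the coefficient of~\cite{Li}, and at $R=1$ it is of order $d^2+d^3/\sqrt t$. The table lists the spectral part of $\Gamma_t$ for some centers.

\begin{center}
\begin{tabular}{ll}
\toprule
Center & Order of $dS(\lambda)^2+dK_t(\lambda)^2$\\
\midrule
Pure state & $d$\\
Normalized projector of rank $r$ & $dr+dr^2/\sqrt t$\\
$\lambda_i\propto i^{-2}$ & $d\log^2d+\min\{d^2,d^{5/2}/\sqrt t\}$\\
$\lambda_i\propto(r+i)^{-5}$, with $r\ge1$ and $d\ge2rt^{1/4}$ & $dr+dr^2\log^{5/2}(2t)/\sqrt t$\\
\bottomrule
\end{tabular}
\end{center}

In the last row, order $\log t$ spectral scales contribute equally, and the power $5/2$ records how they compete. The radius terms have two thresholds. Joint measurements do not improve their order until $t$ passes $1/R$, and they reach their collective order at $t\asymp d^2/R$. For small $R$, this is far beyond the batch size $d^2$ that suffices globally.

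\subsection{Comparison with existing guarantees}

\paragraph{Bounded batches.}
Chen \emph{et al.}~\cite{CHLLS} proved the adaptive single-copy bound $\Omega(d^3/\varepsilon^2)$. Chen, Li, and Liu~\cite{CLL} discovered the $\sqrt t$ gain, and Pelecanos, Spilecki, and Wright~\cite{PSW} attained it for all $t$. Keskin \emph{et al.}~\cite{KLMR} proved the matching converse, including a local version at well-conditioned centers. Nayak and Zhou~\cite{NZ} obtained the optimal dependence on a rank bound. None of these statements gives the dependence on a general spectrum.

\paragraph{Spectrum-dependent results.}
Li~\cite{Li} treats collective measurements. We use that lower bound for the terms $dS(\lambda)^2+d^2R$, and we borrow the regularization of the center and the weighted off-diagonal perturbation. Zhao~\cite{Zhao} determines minimax rates over spectral-decay classes for nonadaptive single-copy designs. Chen, Gong, and Zhou~\cite{CGZ} characterize high-precision shadow tomography with few-copy measurements, up to logarithms, by an optimization over Fisher information matrices.

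\paragraph{Inherited ingredients.}
Proposition~\ref{prop:fisher} descends from the inequality of Gill and Massar~\cite{GM}, its two-copy version~\cite{ZH}, and the $t$-copy bounds in~\cite{KLMR,NZ}. The passage from information to risk through a smoothly truncated Gaussian prior follows~\cite{NZ}. The one-step case of our measurement is a Gaussian form of the quasi-purification estimator of~\cite{PSTW}. The random matrices in the multi-step case follow the classical Riesz, or generalized Wishart, distributions~\cite{FK}. Refining an estimate scale by scale also appears in~\cite{CHLLS,FO}. The summation in Section~\ref{sec:young} is L.~C.~Young's argument~\cite{Young}.

\subsection{Proof strategy}

Suppose that the entries $(i,j)$, $j\ge i$, of a state close to $\diag(\mu)$ are to be estimated with variance $v_i/n$. The trace-norm error is then of order $\sqrt{d/n}\sum_i\sqrt{v_i}$. Collective measurements allow $v_i\approx\mu_i$. The principle guiding our proofs is that batches of size $t$ add the single constraint
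\[
 \sum_i\frac{\mu_i}{v_i\max\{1,tv_i\}}\lesssim1 .
\]
Optimizing under this constraint produces $K_t$.

We group the indices into bands on which $\max\{1,tv_i\}$ is about $2^b$, and give band $b$ an ancilla of dimension proportional to $2^b$. The ancillas are nested. Treating the copies as bosons in this staircase of modes gives a measurement with the desired variances. Treating them as fermions limits the occupation of each mode, and therefore the information in any measurement. In both cases the one-body observables are distorted by an ordered product of Jucys--Murphy operators. The constraint above keeps this product close to the identity, however many bands there are.

\section{Preliminaries}\label{sec:prelim}

\subsection{The optimal variances}

Let $\phi_\kappa(x)=\min\{(\kappa x)^{1/3},(\kappa x/t)^{1/5}\}$. For $\mu\ne0$, the ratio $\sum_i\phi_\kappa(\mu_i)/\kappa$ decreases strictly from $\infty$ to $0$. Let $\kappa=\kappa(\mu)$ be the point at which it equals one. When every $\mu_i$ is positive, put $v_i=\phi_\kappa(\mu_i)^2$ and $h_i=\max\{1,tv_i\}$. Then
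\begin{equation}\label{eq:alloc}
 \sum_i\sqrt{v_i}=\kappa,\qquad v_i^{3/2}h_i=\kappa\mu_i,\qquad \sum_i\frac{\mu_i}{v_ih_i}=1.
\end{equation}
The sequence $v_i$ is nonincreasing, so $\sqrt{v_i}\le\kappa/i$. The sequence $v_i/\mu_i$ is nondecreasing.

\begin{lemma}\label{lem:alloc}
\textup{(a)} If $\mu_i\asymp\lambda_i(\rho)+R/d$ for all $i$, then $\Gamma_t(\rho,R)\asymp d(S(\mu)+\kappa(\mu))^2$.

\textup{(b)} If $\sigma\in\cB_R(\rho)$, then $\Gamma_t(\sigma,R)\le C\Gamma_t(\rho,R)$.

\textup{(c)} Let $D$ be a nonempty set of indices with $\mu_i\le v_i$. Put $D_b=\{i\in D:h_i\le2^b\}$, and let $L\ge1$ be least with $D_L=D$. Then $N_b=t\sum_{i\in D_b}\mu_i$ and $M_b=t\max_{i\in D_b}\mu_i$ satisfy
\[
 \sum_{b=1}^L4^{-b}(1+N_b+M_b^2)\le C.
\]
\end{lemma}

\begin{proof}
For every $s$ we have $\kappa\le(\kappa/t)^{1/5}\sum_{i\le s}\mu_i^{1/5}+\kappa^{1/3}\sum_{i>s}\mu_i^{1/3}$, with equality for some $s$. Hence $\kappa(\mu)\asymp K_t(\mu)$. The function $\phi_\kappa$ is increasing, concave and subadditive, and $\phi_{a\kappa}\le a^{1/3}\phi_\kappa$ for $a\ge1$. Thus $\sum_i\phi_\kappa(\mu'_i)\le a\kappa$ implies $\kappa(\mu')\le a^{3/2}\kappa$. In particular, $\kappa(\mu+\mu')\asymp\kappa(\mu)+\kappa(\mu')$. The constant vector with entries $R/d$ has $\kappa^2=d^2\min\{R,\sqrt{R/t}\}$ and $S^2=dR$. This proves (a).

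For (b), the Lidskii--Mirsky inequality gives $\lambda_i(\sigma)\le\lambda_i(\rho)+\delta_i$ with $\delta_i\ge0$ and $\sum\delta_i\le2R$. By concavity, $\sum_i\phi_\kappa(\delta_i)\le2d\phi_\kappa(R/d)$, and the same holds for the square root. Now use (a) and the implication above.

For (c), we have $\sum_b4^{-b}N_b\le\frac43\sum_it\mu_i/h_i^2\le\frac43$ by~\eqref{eq:alloc}. On $D$ we have $t\mu_i\le h_i$, so $M_b\le2^b$; this settles $L=1$. If $L\ge2$, then $i_0=\min D$ satisfies $h_{i_0}=tv_{i_0}>2^{L-1}$. By~\eqref{eq:alloc}, $t\mu_i\le h_i^{5/2}/(\kappa\sqrt t)$, with equality at $i_0$. Therefore $M_b\le(2^b/h_{i_0})^{5/2}h_{i_0}\le2^b2^{3(b-L+1)/2}$, and the remaining series is geometric.
\end{proof}

We also use the usual median selection. From $m$ independent estimates, each within $u$ of the truth with probability $2/3$, it produces one within $3u$ with probability $1-e^{-cm}$.

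\subsection{Young diagrams of a subspace}

On a tensor power of $\mathbb C^d$, a superscript $(k)$ denotes action on copy $k$, and $(k\,l)$ swaps two copies. Write $E_{xy}=\sum_k(\ket x\bra y)^{(k)}$, abbreviated to $E_{ij}$ for basis vectors.

Let $\cH$ be a subspace with projector $\Pi$. The isotypic decomposition under the collective action of $U(\cH)$ defines an observable $\nu$ whose values are Young diagrams. Its size $|\nu|$ counts the copies lying in $\cH$. Let $\ext\nu$ be the larger of its first row length and its height, so that $|\nu|\le(\ext\nu)^2$. The content $c(\square)$ of a box is its column index minus its row index. We use the following standard consequences of Schur--Weyl duality~\cite{OV,OW}.

\begin{enumerate}
\item[(Y1)] The spectral projectors of $\nu$ are central in the algebra generated by the action of $U(\cH)$. Once the set of copies lying in $\cH$ is fixed, they are the isotypic projectors of the group permuting those copies. Nested subspaces have commuting, nested diagrams.
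\item[(Y2)] The diagram $\nu'$ of all copies other than $k$ commutes with $\nu$, and $\nu$ is $\nu'$ with at most one box added. The operator $J^{(k)}=\Pi^{(k)}\sum_{l\ne k}(k\,l)\,\Pi^{(k)}$ equals the content of that box, or zero if there is none.
\item[(Y3)] For a unit vector $z\in\cH$, the operator $E_{zz}$ commutes with $\nu$ and is at most its first row length.
\item[(Y4)] In the state $\tau^{\otimes m}$, the diagram $\nu$ is distributed as the RSK shape of a random word. Each of $m$ independent positions holds the letter $i$ with probability $x_i$, the $i$th eigenvalue of $\Pi\tau\Pi$, and is otherwise blank. The first row length and the height are the lengths of the longest weakly increasing and strictly decreasing subsequences.
\end{enumerate}

Let $N\ge t\sum_i x_i$ and $M\ge t\max_i x_i$. If $m\le t$, or if $m$ is Poisson with mean $t$, then
\begin{equation}\label{eq:rsk}
 \Prb\{\text{height}\ge k\}\le\frac{N^k}{k!^2},\qquad
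 \Prb\{\text{first row}\ge k\}\le\frac{(N+kM)^k}{k!^2}.
\end{equation}
Indeed, the expected number of $k$-sets of positions is at most $t^k/k!$. A given set is strictly decreasing with probability at most $(\sum x_i)^k/k!$. It is weakly increasing with probability
\[
 \frac1{k!}\sum_{\pi\in S_k}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\ \sum_ix_i^{|\gamma|}\le\frac1{k!}\prod_{l=0}^{k-1}\Bigl(\sum_ix_i+l\max_ix_i\Bigr).
\]
In particular, $\Prb\{\ext\nu\ge k\}\le2e^{-k}$ whenever $k\ge21(\sqrt N+M)$.

\subsection{Staircases}\label{sec:stair}

A \emph{staircase} consists of coordinate subspaces $\cH_1\subseteq\dots\subseteq\cH_L$, positive integers $q_b=2^{b-1}q_1$, and numbers $N_b,M_b\ge0$ such that
\begin{equation}\label{eq:stair}
 \sum_b\frac{1+N_b+M_b^2}{q_b^2}\le A^{-2}.
\end{equation}
Here $A$ is a sufficiently large universal constant. Until $A$ is fixed, constants $C$ do not depend on it. Let $\Pi_b$ and $\nu_b$ be the projector and diagram of $\cH_b$, and put $\Delta_b=\Pi_b-\Pi_{b-1}$, with $\Pi_0=0$. The coordinates in the range of $\Delta_b$ form \emph{band} $b$, and for them we write $q(i)=q_b$. A state $\tau$ is \emph{dominated} if $t\Tr(\Pi_b\tau)\le N_b$ and $t\norm{\Pi_b\tau\Pi_b}\le M_b$ for all $b$. Set
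\[
 \ell_b=21(\sqrt{N_b}+M_b)+\sqrt{q_b}+1,\qquad \eta_b=\ell_b/q_b.
\]
Then $\sum_b\eta_b^2\le C/A$, and we may assume that $\eta_b\le1/2$.

Let $P_b$ project onto $\{\ext\nu_b\le\ell_b\}$. Write $P$, $P_{<B}$, $P_{\ge B}$ and $P_{[a,b)}$ for the products over the indicated levels. Given a distinguished copy, let $P_b'$ project onto $\{\ext\nu_b'\le\ell_b\}$ and $Q_b'$ onto $\{\ext\nu_b'>\ell_b-1\}$. By (Y2), $P_b\preceq P_b'$ and $I-P_b\preceq Q_b'$. Suppose that the other copies are independent copies of a dominated state, and that their number is at most $t$ or is Poisson with mean $t$. Whatever the state of the distinguished copy, \eqref{eq:rsk} gives
\begin{equation}\label{eq:bad}
 \E\,Q_b'\le C/q_b,\qquad \E\bigl[(\ext\nu_b)^4(I-P_b)\bigr]\le C/q_b.
\end{equation}

For a word $w$ of coordinates, define
\[
 \Omega_\pm\ket w=\sum_\pi(\pm1)^\pi\prod_{\text{cycles }\gamma\text{ of }\pi}\min_{k\in\gamma}q(w_k)\ \pi\ket w .
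\]
The sum is over permutations of the positions whose letters lie in $\cH_L$, and $(-1)^\pi$ is the sign. Let $f(x)=\sqrt{(1+x)/(1+x/2)}$ for $|x|\le1/2$, and $f(x)=1$ otherwise. With the same choice of sign, put
\[
 F_B^{(k)}=\prod_{b<B}\bigl[f(\pm J_b^{(k)}/q_b)\,P_b\bigr],\qquad
 \widetilde E_H=\sum_kH^{(k)}F_B^{(k)}\quad\text{for }H=\Delta_BH\Pi_B.
\]
Products over levels are ordered with $b$ increasing from left to right.

\begin{lemma}[Conjugating a one-body operator]\label{lem:conj}
The operator $\Omega_\pm$ is a function of $\nu_1,\dots,\nu_L$ and is positive definite on the range of $P$. If $i$ is in band $B$ and $j$ is in band $a\le B$, then
\begin{equation}\label{eq:conj}
 P\,\Omega_\pm^{-1/2}E_{ij}\,\Omega_\pm^{1/2}P=\sqrt{q_a/q_B}\;P_{\ge B}\,\widetilde E_{\ket i\bra j}.
\end{equation}
Moreover, $\widetilde E_{\ket i\bra j}$ commutes with $\nu_b$ for all $b\ge B$.
\end{lemma}

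\begin{proof}
We first show that
\begin{equation}\label{eq:omega}
 \Omega_\pm=\prod_b\ \prod_{\square\in\nu_b/\nu_{b-1}}\bigl(q_b\pm c(\square)\bigr).
\end{equation}
Both sides commute with permutations, so it suffices to apply them to a word sorted by bands, with letters outside $\cH_L$ last. Expand $\prod_k\bigl(q(w_k)\pm\sum_{l<k}(l\,k)\bigr)$ over the positions with letters in $\cH_L$. Each permutation occurs once, with a factor $q(w_k)$ for each $k$ that is least in its cycle. Hence this product agrees with $\Omega_\pm$ on $\ket w$. In Young's basis, the Jucys--Murphy element $\sum_{l<k}(l\,k)$ is the content of the $k$th box. By (Y1), the boxes belonging to the first $b$ bands form $\nu_b$. This proves~\eqref{eq:omega}.

Let $P_{\boldsymbol\nu}$ be the joint spectral projectors of $(\nu_b)_{b<B}$, and $P'_{\boldsymbol\nu}$ those of the copies other than $k$. Since $\ket i\perp\cH_{B-1}$,
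\[
 P_{\boldsymbol\nu'}(\ket i\bra j)^{(k)}P_{\boldsymbol\nu}=(\ket i\bra j)^{(k)}P'_{\boldsymbol\nu'}P_{\boldsymbol\nu}.
\]
By (Y1) and (Y2), $E_{ij}$ therefore removes one box from each of $\nu_a,\dots,\nu_{B-1}$ and preserves the other diagrams. In particular, it preserves the range of $P$. Let $c_b$ be the content of the removed box, with $c_b=0$ for $b<a$. By~\eqref{eq:omega}, the conjugation multiplies this component by
\[
 \prod_{a\le b<B}\sqrt{\frac{q_b\pm c_b}{q_{b+1}\pm c_b}}=\sqrt{q_a/q_B}\prod_{b<B}f(\pm c_b/q_b).
\]
For $b'\ge b$, the diagram $\nu'_{b'}$ commutes with the action of $U(\cH_b)$, and hence with $\nu_b$. The factors of $P'_{\boldsymbol\nu'}P_{\boldsymbol\nu}$ can thus be regrouped level by level. Summing over the diagrams and using (Y2) gives $F_B^{(k)}$, which proves~\eqref{eq:conj}. It also expresses $\widetilde E_{\ket i\bra j}$ as a combination of the operators $P_{\boldsymbol\nu'}E_{ij}P_{\boldsymbol\nu}$, which commute with $\nu_b$ for $b\ge B$.
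\end{proof}

The next lemma is the source of the addition in squares.

\begin{lemma}[Ordered products]\label{lem:product}
For every interval $[a,a')$ of levels and every copy $k$,
\[
 \Bigl\lVert\prod_{a\le b<a'}\bigl[f(\pm J_b^{(k)}/q_b)P_b\bigr]-P_{[a,a')}\Bigr\rVert\le C\Bigl(\sum_{a\le b<a'}\eta_b^2\Bigr)^{1/2}.
\]
In particular, $\norm{F_B^{(k)}}\le2$. Consequently, for $b\ge B$, the norm of $\widetilde E_H$ on an eigenspace of $\nu_b$ is at most $2\norm H(\ext\nu_b)^2$.
\end{lemma}

\begin{proof}
Discard the other levels and renumber, so that $a=1$. Write $\eta^2=\sum\eta_b^2$, and let $\Pi_b,\Delta_b$ act on copy $k$. The projector $P_b'$ commutes with operators on copy $k$ and with $J_c$ for $c\le b$. Also $\norm{P_b'J_b}\le\ell_b$, and $P_b$ commutes with $J_c$ for $c\ge b$. Put
\[
 G_0=\prod_bP_b',\qquad G_b=G_{b-1}f(\pm J_b/q_b),\qquad m=\max_b\norm{G_b}.
\]
The product in the lemma is $G_{a'-1}P_{[1,a')}$, and $G_0P_{[1,a')}=P_{[1,a')}$. It suffices to show that $\norm{G_b-G_0}\le C\eta$.

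Since $G_{b-1}=G_{b-1}P_b'$ and $f(x)=1+x/4+O(x^2)$,
\[
 G_b-G_{b-1}=\pm\frac{G_{b-1}J_b}{4q_b}+O(m\eta_b^2),\qquad\norm{(G_b-G_{b-1})J_b}\le Cm\eta_b\ell_b.
\]
Summation by parts, with $J_0=0$, gives
\[
 G_{b-1}J_b=\sum_{c\le b}G_{c-1}(J_c-J_{c-1})+\sum_{c<b}(G_c-G_{c-1})J_c .
\]
Divide by $q_b$ and sum over $b$. As $\sum_{b>c}q_b^{-1}\le q_c^{-1}$, the second sum contributes $O(m\eta^2)$. Hence, for some $\theta_c\in[0,1/2]$,
\[
 G_b-G_0=\pm\sum_{c\le b}\frac{\theta_c}{q_c}G_{c-1}(J_c-J_{c-1})+O(m\eta^2).
\]
Now $J_{c-1}=\Pi_{c-1}J_c\Pi_{c-1}$, the operator $G_{c-1}$ commutes with $\Pi_{c-1}$, and $G_{c-1}\Delta_c=\Delta_cG_0$. Therefore
\[
 G_{c-1}(J_c-J_{c-1})=\Delta_cG_0J_c+\Pi_{c-1}G_{c-1}J_c\Delta_c .
\]
As $c$ varies, the first terms have orthogonal ranges and the second terms have orthogonal supports. Each has norm at most $m\ell_c$. Thus $\norm{G_b-G_0}\le Cm(\eta+\eta^2)$. For large $A$ this forces $m\le2$ and proves the bound.

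For the last assertion, each term $H^{(k)}F_B^{(k)}$ preserves the set of copies lying in $\cH_B$ and vanishes unless $k$ belongs to it. This set has at most $(\ext\nu_b)^2$ elements.
\end{proof}

\section{A uniform lower bound from a fermionic staircase}\label{sec:lower}

\begin{proposition}[Weighted information inequality]\label{prop:fisher}
Let $\rho=\diag(\lambda)$ have full rank. Let $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_L$ be sets of coordinates, and let $j\notin D_L$. Suppose that $N_b\ge t\sum_{i\in D_b}\lambda_i$ and $M_b\ge t\max_{i\in D_b}\lambda_i$. For a POVM on $t$ copies, let $\cI_{ij}$ be its Fisher information at $\rho$ in the direction $\ket i\bra j+\ket j\bra i$. Then
\[
 \sum_{b=1}^L2^{-b}\sum_{i\in D_b\setminus D_{b-1}}\lambda_i\,\cI_{ij}
 \le Ct\Bigl(\sum_{b=1}^L4^{-b}(1+N_b+M_b^2)\Bigr)^{1/2}.
\]
\end{proposition}

We prove this in Sections~\ref{sec:pauli}--\ref{sec:young} and deduce the minimax bound in Section~\ref{sec:prior}.

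\subsection{The Pauli bound}\label{sec:pauli}

Adjoin a new coordinate $*$ to $\mathbb C^d$. Call a vector \emph{marked} if it is a combination of words containing exactly one $*$.

\begin{lemma}\label{lem:pauli}
Take a staircase with $\ket*\in\cH_1$, and use the minus sign. Put $\Theta_B=\sum_k(\ket*\bra*)^{(k)}F_B^{(k)}$. If $u$ is marked and $x_B\perp\ket*$ lies in band $B$, then
\[
 \Bigl\lVert\sum_BP_{\ge B}E_{x_B*}\Theta_Bu\Bigr\rVert^2\le\norm u^2\sum_Bq_B\norm{x_B}^2 .
\]
\end{lemma}

\begin{proof}
We may fix the set of copies lying in $\cH_L$ and ignore the others. Introduce fermionic annihilation operators $c_{i\alpha}$ for $\alpha\le q(i)$, and define
\[
 V\ket{w_1\cdots w_m}=\sum_{\alpha_k\le q(w_k)}c^\dagger_{w_1\alpha_1}\cdots c^\dagger_{w_m\alpha_m}\ket{\mathrm{vac}}\otimes\ket{\alpha_1\cdots\alpha_m}.
\]
In the inner product of two such vectors, a permutation contributes its sign, and $\alpha$ must be constant on its cycles. Hence $V^\dagger V=\Omega_-$, and $U=V\Omega_-^{-1/2}P$ is a partial isometry.

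Let $y=\sum_B\sqrt{q_B/q_1}\,x_B$, and put $c_{y\alpha}=\sum_i\bar y_ic_{i\alpha}$ and $\mathcal E=\sum_{\alpha\le q_1}c^\dagger_{*\alpha}c_{y\alpha}$. From the definition, $\mathcal EV=VE_{*y}$. By Lemma~\ref{lem:conj}, the vector to be bounded is
\[
 P\Omega_-^{-1/2}E_{y*}\Omega_-^{1/2}Pu=U^\dagger\mathcal E^\dagger Uu .
\]
The anticommutation relations give $\norm{c_{y\alpha}}=\norm y$. Since $Uu$ contains exactly one particle of type $*$,
\[
 \norm{\mathcal E^\dagger Uu}\le\norm y\sum_{\alpha\le q_1}\norm{c_{*\alpha}Uu}\le\sqrt{q_1}\,\norm y\,\norm u.\qedhere
\]
\end{proof}

\subsection{Express the information through marked vectors}

Take a Poisson number $m$ of copies, with mean $t$. If $m\ge t$, which has probability at least $1/2$, apply the given POVM to the first $t$ of them. Refine the resulting measurement to have rank-one effects. It retains at least half of each $\cI_{ij}$.

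To an outcome with effect proportional to $\ket z\bra z$, attach the unit vector $\psi\propto(\sqrt\rho)^{\otimes m}z$. Under the outcome law, $\E\ket\psi\bra\psi=\bigoplus_m\Prb(m)\rho^{\otimes m}$. The score in the direction $(i,j)$ is $2\operatorname{Re}\ip\psi{E_{ij}\psi}/\sqrt{\lambda_i\lambda_j}$. Define random vectors $u$ and $x_b$ by
\[
 u=\frac{E_{*j}\psi}{\sqrt{t\lambda_j}},\qquad
 x_b=2^{-b}\sum_{i\in D_b\setminus D_{b-1}}\overline{\ip\psi{E_{i*}u}}\ \ket i .
\]
For an interval $I$ of levels, put
\[
 \xi(I)=\sum_{b\in I}2^b\,\E\norm{x_b}^2,\qquad\beta(I)=\sum_{b\in I}4^{-b}(1+N_b+M_b^2).
\]
Since $E_{i*}E_{*j}\psi=E_{ij}\psi$, the left side of Proposition~\ref{prop:fisher} is at most $8t\,\xi([1,L])$.

For a set $D\not\ni j$ of coordinates, let $\cA(D)$ be the algebra of operators on marked vectors with three properties. They commute with permutations, they preserve the multiplicity of every letter, and they act only on the subword formed by $*$ and the letters of $D$, regardless of the rest of the word. Let $w$ be a random word of Poisson length with mean $t$, whose letters are independent with law $\lambda$. Define
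\[
 \varphi(g)=\E_w\bra{*w}g\ket{*w},\qquad\norm g_2^2=\varphi(g^\dagger g).
\]
All operators used below have norms growing at most polynomially in the word length, so these expectations are finite.

\begin{lemma}\label{lem:indep}
The functional $\varphi$ is tracial on $\cA(D)$, and $\E\norm{gu}^2=\norm g_2^2$ for $g\in\cA(D)$. If $g'\in\cA(D')$ with $D\cap D'=\emptyset$, then $\norm{g'g}_2=\norm{g'}_2\norm g_2$.
\end{lemma}

\begin{proof}
After averaging over the position of $*$, the density of $\varphi$ is scalar on each space with fixed letter multiplicities. This gives traciality.

The vector $E_{*j}\ket w$ has one term for each occurrence of $j$ in $w$. These terms have different sets of positions holding $j$, so their images under $g$ are orthogonal. Each image has norm $\norm{g\ket{*w}}$, which depends only on the multiplicities of the letters of $D$. The multiplicity of $j$ is independent of these and has mean $t\lambda_j$. This proves the second claim.

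Finally, $\norm{g'g}_2^2=\varphi(h'h)$ with $h'=g'^\dagger g'$ and $h=gg^\dagger$. The only position of $\ket{*w}$ that both $h$ and $h'$ can alter is the first, and both preserve multiplicities. Hence $\bra{*w}h'h\ket{*w}=\bra{*w}h'\ket{*w}\bra{*w}h\ket{*w}$. The two factors depend on disjoint sets of independent Poisson multiplicities.
\end{proof}

\subsection{Remove the distortion across all scales}\label{sec:young}

Define $\Lambda_I(g)=\sum_{b\in I}\E\ip\psi{E_{x_b*}\,gu}$. We claim that there is a universal $\Phi$ such that, for every interval $I$ and every $g\in\cA(D_{\min I-1})$,
\begin{equation}\label{eq:claim}
 |\Lambda_I(g)|\le\Phi\,\beta(I)^{1/4}\xi(I)^{1/2}\norm g_2 .
\end{equation}
When $g$ is the identity, $\Lambda_I(g)=\xi(I)$. The claim then gives $\xi([1,L])\le\Phi^2\beta([1,L])^{1/2}$, which is Proposition~\ref{prop:fisher}.

We prove~\eqref{eq:claim} by induction on the length of $I$, assuming $\xi(I)>0$. Build a staircase with levels $b\in I$, where $\cH_b$ is spanned by $*$ and $D_b\setminus D_{\min I-1}$. Take $q_b=2^b\theta$, with $A\sqrt{\beta(I)}\le\theta\le2A\sqrt{\beta(I)}$ chosen to make $q_{\min I}$ an integer. This is possible because $4^{\min I}\beta(I)\ge1$. Then~\eqref{eq:stair} holds and $\rho$ is dominated. The operators of this staircase involve no letter of $D_{\min I-1}$, so Lemma~\ref{lem:indep} separates them from $g$.

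\emph{The distorted sum.} We have $E_{x_B*}\Theta_B=\widetilde E_{\ket{x_B}\bra*}$ on marked vectors. Decompose $I-P_{\ge B}$ according to the first level $b\ge B$ at which $P_b$ fails. Lemmas~\ref{lem:conj}, \ref{lem:product} and~\ref{lem:indep}, together with~\eqref{eq:bad} and Cauchy--Schwarz, give
\[
 \E\norm{(I-P_{\ge B})E_{x_B*}\Theta_Bgu}\le Cq_B^{-1/2}\bigl(\E\norm{x_B}^2\bigr)^{1/2}\norm g_2 .
\]
Sum over $B$, and add the bound of Lemma~\ref{lem:pauli} for the marked vector $gu$. This yields
\begin{equation}\label{eq:distorted}
 \Bigl|\sum_{B\in I}\Lambda_{\{B\}}(\Theta_Bg)\Bigr|\le C\sqrt{\theta\,\xi(I)}\,\norm g_2\le C\sqrt A\,\beta(I)^{1/4}\xi(I)^{1/2}\norm g_2 .
\end{equation}

\emph{Increments of the distortion.} Write $\gamma(J)=\sum_{b\in J}\eta_b^2$. For $a<b$ in $I$, traciality gives
\[
 \norm{\Theta_b-\Theta_a}_2^2=\E_w\bigl\lVert\bra{*w}(F_b^{(1)}-F_a^{(1)})\bigr\rVert^2 .
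\]
By Lemma~\ref{lem:product}, $F_b^{(1)}-F_a^{(1)}$ differs from $-F_a^{(1)}(I-P_{[a,b)})$ by an operator of norm at most $C\gamma([a,b))^{1/2}$. Moreover, $I-P_{[a,b)}\preceq\sum_{a\le c<b}Q_c'$, and each of these projectors commutes with $F_a^{(1)}$. Using~\eqref{eq:bad} and $1/q_c\le\eta_c^2$, we obtain
\begin{equation}\label{eq:increment}
 \norm{\Theta_b-\Theta_a}_2^2\le C\gamma([a,b)).
\end{equation}

\emph{Merging intervals.} To a partition of $I$ into intervals $J$, attach the sum $\sum_J\Lambda_J(\Theta_{\min J}g)$. The finest partition gives the sum in~\eqref{eq:distorted}. The coarsest gives $\Lambda_I(g)$, because $\Theta_{\min I}$ is the identity. Merging consecutive intervals $J,J'$ changes the sum by
\[
 \bigl|\Lambda_{J'}\bigl((\Theta_{\min J'}-\Theta_{\min J})g\bigr)\bigr|
 \le C\Phi\,\beta(J')^{1/4}\xi(J')^{1/2}\gamma(J)^{1/2}\norm g_2 .
\]
Here we used~\eqref{eq:increment}, Lemma~\ref{lem:indep}, and the induction hypothesis. The hypothesis applies because $J'$ is shorter than $I$ and the argument of $\Lambda_{J'}$ lies in $\cA(D_{\min J'-1})$.

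If a partition has $k$ consecutive pairs, one of them satisfies
\[
 \frac{\beta(J')}{\beta(I)}+\frac{\xi(J')}{\xi(I)}+\frac{\gamma(J)}{\gamma(I)}\le\frac3k .
\]
Always merge such a pair. Since $\sum_k(3/k)^{5/4}<\infty$ and $\gamma(I)\le C/A$, we conclude that
\[
 |\Lambda_I(g)|\le\bigl(C\sqrt A+C\Phi/\sqrt A\bigr)\beta(I)^{1/4}\xi(I)^{1/2}\norm g_2 .
\]
Fix $A$ so that $C/\sqrt A\le1/2$, and take $\Phi=2C\sqrt A$. This closes the induction and proves Proposition~\ref{prop:fisher}. \qed

\subsection{Complete the lower bound}\label{sec:prior}

Let $\mu_i=\lambda_i(\rho)+R/d$, with $\kappa,v_i,h_i$ as in~\eqref{eq:alloc}. By~\cite[Theorem 2.1]{Li}, even arbitrary collective measurements have expected risk and confidence radius at least
\[
 c\min\bigl\{R,\sqrt{(d(\Tr\sqrt\rho)^2+d^2R)/n}\bigr\}.
\]
By Lemma~\ref{lem:alloc}(a), we may therefore assume that $\kappa>6S(\mu)$, and it suffices to prove the bound $c\min\{R,\kappa\sqrt{d/n}\}$.

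Let $k=\lfloor d/2\rfloor$ and $D=\{i\le k:\mu_i\le v_i\}$. Then $\sum_{i\in D}\sqrt{v_i}\ge\kappa/3-S(\mu)\ge\kappa/6$. Put $\rho_0=(1-R/2)\rho+RI/(2d)$, whose eigenvalues lie in $[\mu_i/2,\mu_i]$. For a real matrix $Z=(Z_{ij})_{i\in D,\,j>k}$ with $\norm Z\le5\sqrt d$, define
\[
 \sigma_Z=\rho_0+a\sum_{i,j}\sqrt{v_i}\,Z_{ij}\bigl(\ket i\bra j+\ket j\bra i\bigr),\qquad
 a=\frac1{60}\min\Bigl\{\frac1{\sqrt n},\frac R{\kappa\sqrt d}\Bigr\}.
\]
Bounding the trace norm by the sum of the row norms gives $T(\sigma_Z,\rho_0)\le5a\kappa\sqrt d\le R/2$. Also $v_i/\mu_i\le v_k/\mu_k\le(3\kappa/d)^2d/R$ on $D$, so
\[
 \norm{\rho_0^{-1/2}(\sigma_Z-\rho_0)\rho_0^{-1/2}}\le30a\kappa\sqrt d/R\le1/2 .
\]
Thus $\sigma_Z\in\cB_R(\rho)$, and $2\sigma_Z-\rho_0$ is a state.

The channel that replaces a copy by $2\sigma_Z-\rho_0$ with probability $1/2$ sends $\rho_0+2X$ to $\sigma_Z+X$ for traceless $X$. Hence the Fisher information of any POVM at $\sigma_Z$ is four times that of another POVM, on equally many copies, at $\rho_0$. Apply Proposition~\ref{prop:fisher} to the sets $D_b$ of Lemma~\ref{lem:alloc}(c). For a round using $t'\le t$ copies and each $j>k$, it gives $\sum_{i\in D}\mu_i\cI_{ij}/h_i\le Ct'$ at $\sigma_Z$.

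Let $I_{ij}$ be the Fisher information of the whole transcript about $Z_{ij}$. The conditional scores of successive rounds are orthogonal, so their informations add in expectation. Using $v_i^{3/2}=\kappa\mu_i/h_i$, we obtain, for every $Z$ and $j$,
\begin{equation}\label{eq:total}
 \sum_{i\in D}\sqrt{v_i}\,I_{ij}\le Ca^2\kappa n\le C\kappa .
\end{equation}

Give $Z$ the density proportional to $\chi(\norm Z/\sqrt d)^2e^{-\norm Z_\HS^2/2}$, where $\chi$ equals one on $[0,4]$, equals zero on $[5,\infty)$, and is linear in between. A standard Gaussian matrix of this shape has $\E\norm Z\le2\sqrt d$, so the cutoff keeps at least half of the Gaussian mass. The prior Fisher information of each coordinate is therefore at most $4+16/d\le12$. The van Trees inequality~\cite{GL} states that every estimator then satisfies
\[
 \E(\widehat Z_{ij}-Z_{ij})^2\ge(12+\E I_{ij})^{-1}.
\]
Jensen's inequality with weights $\sqrt{v_i}$, together with~\eqref{eq:total}, gives $\sum_{i,j}\sqrt{v_i}\,\E(\widehat Z_{ij}-Z_{ij})^2\ge c\kappa d$.

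Given $\widehat\sigma$, choose $\widehat Z$ with $\norm{\widehat Z}\le5\sqrt d$ to minimize $T(\widehat\sigma,\sigma_{\widehat Z})$. Testing the off-diagonal block against $(Z-\widehat Z)/(10\sqrt d)$ gives
\[
 2T(\widehat\sigma,\sigma_Z)\ge T(\sigma_{\widehat Z},\sigma_Z)
 =a\norm{\diag(\sqrt{v_i})(Z-\widehat Z)}_1
 \ge\frac a{10\sqrt d}\sum_{i,j}\sqrt{v_i}\,(\widehat Z_{ij}-Z_{ij})^2 .
\]
The right side has mean at least $ca\kappa\sqrt d$, which proves the bound on $\cR_{n,t}$. Since $T(\sigma_{\widehat Z},\sigma_Z)\le10a\kappa\sqrt d$ always, the loss also exceeds a constant multiple of $a\kappa\sqrt d$ with a universal positive probability. A constant number of repetitions with median selection would bring a failure probability of $1/3$ below that value. Applying the bound to the repeated procedure proves the claim for $\cQ_{n,t}$.

\section{Upper bounds from a bosonic staircase}\label{sec:upper}

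\subsection{The measurement}

For a staircase, define the seminorm $\norm X_\off=\sum_{B=2}^L\norm{\Pi_{B-1}X\Delta_B}_1$, and let $r_B=\Tr\Delta_B$.

\begin{proposition}\label{prop:measure}
If $A$ is large enough, then for every staircase there is a measurement on $t$ copies with outcome $(\widehat X_B)_{B=2}^L$, where $\widehat X_B=\Pi_{B-1}\widehat X_B\Delta_B$, such that every dominated state $\tau$ satisfies
\[
 \sum_B\norm{\E_\tau\widehat X_B-\Pi_{B-1}\tau\Delta_B}_1\le\tfrac18\norm\tau_\off,\qquad
 \E_\tau\norm{\widehat X_B}_\HS^2\le\frac{2dq_B(r_B+q_B)}{t^2}.
\]
\end{proposition}

\begin{proof}
Let $Y$ have one row for each coordinate $i$ of $\cH_L$. Its entries $Y_{i\alpha}$ are independent standard complex Gaussians for $\alpha\le q(i)$, and zero for $q(i)<\alpha\le q_L$. Let $\widetilde Y=Y\oplus I$ and $W=\widetilde Y\widetilde Y^\dagger$, where the identity acts on $\cH_L^\perp$. Wick's formula gives $\E W^{\otimes t}=\Omega_+$. Thus the effects
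\[
 P\,\Omega_+^{-1/2}W^{\otimes t}\,\Omega_+^{-1/2}P,
\]
integrated against the Gaussian law, form a POVM together with $I-P$. On the outcome $I-P$, output zero. Otherwise, for $i$ in band $B$ and $j$ in band $a<B$, output
\[
 (\widehat X_B)_{ji}=t^{-1}\sqrt{q_B/q_a}\;W_{ji}.
\]

\emph{Second moment.} Relative to the Gaussian law, the outcome density is a finite sum of terms $|p(Y)|^2$, where $p(Y)=\ip\zeta{\widetilde Y^{\otimes t}\zeta'}$ and $\zeta$ lies in the range of $P$. By (Y3), $\zeta$ is orthogonal to every product vector having more than $\ell_b$ factors equal to a given $z\in\cH_b$. Hence $p(Y+zy^T)$ has degree at most $\ell_b$ in $z\in\cH_b$, and also in $y$.

For a standard Gaussian vector $g\in\mathbb C^r$ and a polynomial $p$ of degree at most $\ell$, splitting into homogeneous parts gives $\E\norm g^2|p(g)|^2\le(r+\ell)\E|p(g)|^2$. Let $y$ be the unit vector along $Y^\dagger\ket j$, so that $\norm{\Delta_BW\ket j}=\norm{Y^\dagger\ket j}\,\norm{\Delta_BYy}$. Apply the inequality first to $\Delta_BYy$, with row $j$ and the remaining Gaussian coordinates fixed, and then to row $j$. We obtain
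\[
 \E_\tau\norm{\Delta_BW\ket j}^2\le(r_B+\ell_B)(q_a+\ell_a).
\]
Rescaling and summing over $j$ proves the second bound.

\emph{Mean.} Gaussian integration by parts replaces multiplication by $W_{ji}=\sum_{\alpha\le q_a}Y_{j\alpha}\overline{Y_{i\alpha}}$ with the derivation $\sum_\alpha Y_{j\alpha}\,\partial/\partial Y_{i\alpha}$. Hence $\E[W_{ji}W^{\otimes t}]=E_{ij}\Omega_+$. Fix $H=\Delta_BH\Pi_{B-1}$ with $\norm H\le1$. Lemma~\ref{lem:conj} gives
\begin{equation}\label{eq:mean}
 \Tr(H\,\E_\tau\widehat X_B)=\frac1t\Tr\bigl(\tau^{\otimes t}\widetilde E_H\bigr)-\sum_{b\ge B}\frac1t\Tr\bigl(\tau^{\otimes t}O_b\bigr),
 \qquad O_b=P_{[B,b)}(I-P_b)\widetilde E_H .
\end{equation}

Let $G_B=\Tr_{2,\dots,t}\bigl[F_B^{(1)}(I\otimes\tau^{\otimes(t-1)})\bigr]$. This matrix commutes with $\Pi_{B-1}$. By permutation symmetry, the first term in~\eqref{eq:mean} is therefore $\Tr(HG_B\,\Pi_{B-1}\tau\Delta_B)$. Lemma~\ref{lem:product} and~\eqref{eq:bad} give $\norm{G_B-I}\le C/\sqrt A$. Summed over $B$, these terms contribute at most $CA^{-1/2}\norm\tau_\off$ to the bias.

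For the other terms we may assume that $\tau$ commutes with $\Pi_L$, since every $\Pi_L^{(k)}$ commutes with the POVM. Let $\tau_0$ be $\tau$ with its blocks between distinct bands set to zero. Then $\norm{\tau-\tau_0}_1\le2\norm\tau_\off$, and each $\tau_s=(1-s)\tau_0+s\tau$ is dominated. The operator $O_b$ lowers $|\nu_{B-1}|$ by one, so $\Tr(\tau_0^{\otimes t}O_b)=0$. Consequently,
\[
 \frac1t\Tr(\tau^{\otimes t}O_b)=\int_0^1\Tr\bigl[\bigl((\tau-\tau_0)\otimes\tau_s^{\otimes(t-1)}\bigr)O_b\bigr]\,ds .
\]
Now $O_b$ commutes with $\nu_b$, vanishes on the range of $P_b$, and has norm at most $2(\ext\nu_b)^2$ on each eigenspace. Cauchy--Schwarz and~\eqref{eq:bad} give $|\Tr[(\ket y\bra z\otimes\tau_s^{\otimes(t-1)})O_b]|\le C/q_b$ for all unit vectors $y,z$. The integral is thus at most $C\norm\tau_\off/q_b$ in absolute value. Summing over $B\le b$ gives at most $C\norm\tau_\off\sum_bb/q_b\le C\norm\tau_\off/A$. For large $A$ the total bias is at most $\norm\tau_\off/8$.
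\end{proof}

From now on $A$ is fixed, and constants may depend on it.

\subsection{Two unbiased estimators}

The first estimator is a filtered Gaussian version of the one in~\cite[Theorem 1.9]{PSTW}.

\begin{lemma}\label{lem:plain}
Let $0\preceq F\preceq I$ be known, and put $\tau=F^{1/2}\sigma F^{1/2}$ and $N=t\Tr\tau$. A measurement of $\sigma^{\otimes t}$ yields a Hermitian matrix $\widehat E$ with mean $t\tau$ such that, in any orthonormal basis and for every integer $s\ge0$,
\begin{equation}\label{eq:plainvar}
 \Var\widehat E_{ij}\le C\Bigl(t\tau_{ii}+t\tau_{jj}+s+\Bigl(t\sum_{l>s}\tau_{ll}\Bigr)^{1/2}\Bigr).
\end{equation}
For every unit vector $z$ and $|u|\le1/2$,
\begin{equation}\label{eq:mgf}
 \log\E\exp\bigl(u\ip z{(\widehat E-t\tau)z}\bigr)\le Cu^2\bigl(t\norm\tau+\min\{N,\sqrt N\}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Apply the instrument $\{F^{1/2},(I-F)^{1/2}\}$ to each copy, and keep the $m$ copies with the first outcome. Measure their Young diagram, and let $q$ be its height. For a $d\times q$ standard Gaussian matrix $Y$ and $W=YY^\dagger$, equation~\eqref{eq:omega} shows that $W^{\otimes m}/\prod_\square(q+c(\square))$ defines a POVM on this sector. Apply it and output $\widehat E=W-qI$.

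The observable $n_z=E_{zz}$ commutes with the diagram and is binomial with parameters $t$ and $\ip z{\tau z}$. Average the effects over the phase of the row $z^\dagger Y$. The result commutes with $n_z$ and is homogeneous of degree $n_z$ in the squared norm of that row. Given $(q,n_z)$, the variable $\ip z{Wz}$ therefore has the Gamma law with shape $q+n_z$. This proves unbiasedness and $\Var\ip z{\widehat Ez}\le\E q+2t\ip z{\tau z}$.

By~\eqref{eq:rsk}, $\log\E e^q\le C\min\{N,\sqrt N\}$. Deleting the $s$ most likely letters from the word in (Y4) lowers the height by at most $s$. The remaining eigenvalues sum to at most $\sum_{l>s}\tau_{ll}$, so polarization gives~\eqref{eq:plainvar}. Finally, the Gamma law bounds the moment generating function by $\E\exp(u(n_z-\E n_z)+u^2n_z+u^2q)$. Cauchy--Schwarz and $\E e^{2u^2q}\le(\E e^q)^{2u^2}$ give~\eqref{eq:mgf}.
\end{proof}

\begin{lemma}\label{lem:pairs}
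Let $p_i>0$ be given on a set of coordinates, with $\sum p_i\le1$. One single-copy measurement gives unbiased estimates of all off-diagonal entries $\sigma_{ij}$ on this set, with variances at most $\sigma_{ii}/p_i+\sigma_{jj}/p_j$.
\end{lemma}

\begin{proof}
For $i<j$ and $\zeta^4=1$, use the effect $\frac14\ket y\bra y$ with $y=\sqrt{p_j}\ket i+\zeta\sqrt{p_i}\ket j$. These effects sum to at most $I$. On this outcome, estimate $\sigma_{ji}$ by $\zeta/\sqrt{p_ip_j}$ and the entries of all other pairs by zero. Summing over $\zeta$ gives the stated mean and bounds the second moment.
\end{proof}

\subsection{Find a center}

\begin{lemma}\label{lem:rough}
A $t$-copy procedure using $C(d^2\varepsilon+d^3\min\{\varepsilon,\sqrt{\varepsilon/t}\})/\varepsilon^2$ copies outputs, with probability at least $0.9$, a matrix $\varrho$ with $\frac12\varrho\preceq\sigma+\varepsilon I/d\preceq2\varrho$.
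\end{lemma}

\begin{proof}
We maintain $\frac12\varrho\preceq\sigma+rI\preceq2\varrho$ for $r=2^k\varepsilon/d$, while $k$ decreases to zero. For the least $k$ with $r\ge1$, take $\varrho=rI$.

Suppose that the relation holds at $2r$, where $r<1$. Then $F=r\varrho^{-1}\preceq I$ and $\tau=F^{1/2}\sigma F^{1/2}\preceq2rI$. Apply Lemma~\ref{lem:plain} to batches of size $t'=\min\{t,\lceil d/r\rceil\}$, and average $\widehat E/t'$ over
\[
 \Bigl\lceil C(d+k)\,\frac{t'r+\min\{t'rd,\sqrt{t'rd}\}}{(t'r)^2}\Bigr\rceil
\]
batches. By~\eqref{eq:mgf} and a union bound over a $1/4$-net of at most $9^{2d}$ unit vectors, the average $\widehat\tau$ satisfies $\norm{\widehat\tau-\tau}\le r/8$, except with probability $2^{-k}/20$. On this event, $\widetilde\sigma=F^{-1/2}\widehat\tau F^{-1/2}$ satisfies
\[
 \pm(\widetilde\sigma-\sigma)\preceq\varrho/8\preceq(\sigma+rI)/2 .
\]
Thus $\widetilde\sigma+rI$ satisfies the relation at $r$. The step uses at most
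\[
 C(1+k)\bigl(d/r+\min\{d^2/r,\ d^{3/2}(tr^3)^{-1/2}\}\bigr)
\]
copies. Summing over $k\ge0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

We may assume that $t\le\lceil d^2/\varepsilon\rceil$. Indeed, at that batch size the vector $\mu=\lambda(\sigma)+\varepsilon/d$ has $t\mu_i\ge d$. H\"older's inequality then gives $K_t(\mu)\le(d/t)^{1/4}\sum\mu_i^{1/4}\le S(\mu)$, so larger batches do not change the order of $\Gamma_t$.

Run Lemma~\ref{lem:rough} and condition on its success. (If it fails and a later step is undefined, the procedure stops.) Write $\varrho=\diag(\mu)$ in an ordered eigenbasis, with $\kappa,v_i,h_i$ as in~\eqref{eq:alloc}. Then $\sigma\preceq2\varrho$ and $\mu_i\asymp\lambda_i(\sigma)+\varepsilon/d$. We show that, for every $n\ge t$, at most $Cn$ further copies give a Hermitian estimate with expected trace-norm error at most
\begin{equation}\label{eq:goal}
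 C\sqrt{d/n}\,\bigl(S(\mu)+\kappa\bigr).
\end{equation}
Taking $n=\lceil C'd(S(\mu)+\kappa)^2/\varepsilon^2\rceil\ge t$ and returning a nearest state then proves the theorem, by Markov's inequality and Lemma~\ref{lem:alloc}(a).

The indices with $tv_i\ge i$ form an initial segment $\{1,\dots,s\}$, possibly empty. For $i>s$ we have $h_i\le i$, so $\mu_i/v_i=h_i\sqrt{v_i}/\kappa\le1$. If $s<d$, apply Lemma~\ref{lem:alloc}(c) to $D=\{i>s\}$, and let $\cH_b$ be spanned by $D_b$. With $q_b$ a large constant multiple of $2^b$, and with $N_b,M_b$ multiplied by four, this is a staircase. Every state $\tau\preceq4\varrho$ is dominated.

\emph{Leading rows and diagonal blocks.} Three groups of entries $(i,j)$, $j\ge i$, can be estimated without bias and with variance at most $C(\mu_i+v_i)/n$.
\begin{enumerate}
\item For $i\le s$, use Lemma~\ref{lem:plain} with $F=I$ on $\lceil n/t\rceil$ batches. We have $s\le tv_s$, and~\eqref{eq:alloc} gives $t\sum_{l>s}\mu_l\le tv_sh_s=(tv_s)^2$. The right side of~\eqref{eq:plainvar} is thus at most $Ct(\mu_i+v_i)$.
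\item For $i,j$ in the same band $b\ge2$, measure the band of every copy in a batch, and apply Lemma~\ref{lem:plain} to each band separately. This realizes all the filters $F=\Delta_b$ at once. The variance per batch is at most $C(M_b+\sqrt{N_b})\le C2^b\le Ctv_i$.
\item For $i\ne j$ in band $1$, use Lemma~\ref{lem:pairs} with $p_i=\mu_i/(2v_i)$. These numbers sum to at most one by~\eqref{eq:alloc}. For $i=j$, measure in the coordinate basis.
\end{enumerate}
Bounding the trace norm of the upper triangular part by the sum of its row norms shows that these entries contribute at most~\eqref{eq:goal}.

\emph{Blocks between bands.} It remains to estimate $\sigma$ in the seminorm $\norm\cdot_\off$, when $L\ge2$. We have $\sum_{B\ge2}r_B2^{B/2}\le\sqrt{2t}\,\kappa$. Since $2^{L-1}<tv_{s+1}<s+1$, we also have $2^{3L/2}\le C(s+1)\sqrt{tv_{s+1}}\le C\sqrt t\,\kappa$. Therefore
\begin{equation}\label{eq:V}
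 \mathcal V:=\frac{\sqrt d}t\sum_{B\ge2}2^{B/2}(r_B+2^B)\le C\kappa\sqrt{d/t}.
\end{equation}

Let $\mathcal C$ be the set of states that are at most $2\varrho$; it contains $\sigma$. Start from any $\sigma_0\in\mathcal C$. Every $\tau\in\mathcal C$ satisfies $\norm{\Pi_{B-1}\tau\Delta_B}_1\le Cr_B2^B/t$, and $2^B\le2d$. Hence $\norm{\sigma_0-\sigma}_\off\le C\mathcal V$.

Given $\sigma_{k-1}\in\mathcal C$, put $z=2\Tr\varrho\in[1,8]$ and
\[
 \tau=\bigl(\sigma+2\varrho-\sigma_{k-1}\bigr)/z .
\]
This is a mixture of $\sigma$ and a known state, so a copy of $\tau$ costs at most one copy of $\sigma$. It satisfies $\tau\preceq4\varrho$, and its blocks between bands are those of $(\sigma-\sigma_{k-1})/z$. Apply Proposition~\ref{prop:measure} to $2^k$ batches of $\tau$, and let $\overline X$ be the average of $\sum_B\widehat X_B$. Let $\sigma_k$ be a point of $\mathcal C$ nearest to $\sigma_{k-1}+z\overline X$ in $\norm\cdot_\off$.

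The fluctuation in block $B$ has rank at most $r_B$. The second-moment bound therefore gives $\E\norm{\overline X-\E\overline X}_\off\le C\mathcal V2^{-k/2}$, conditionally on $\sigma_{k-1}$. The projection at most doubles the error, so the bias bound gives
\[
 \E\norm{\sigma_k-\sigma}_\off\le\tfrac14\,\E\norm{\sigma_{k-1}-\sigma}_\off+C\mathcal V2^{-k/2}.
\]
By induction, $\E\norm{\sigma_k-\sigma}_\off\le C\mathcal V2^{-k/2}$. Stop at the first $k$ with $2^kt\ge n$. This uses at most $4n$ copies, and by~\eqref{eq:V} the expected error is at most $C\kappa\sqrt{d/n}$. This proves~\eqref{eq:goal}. \qed

\subsection{Make the estimator uniform over the known ball}

Write $\Gamma=\Gamma_t(\rho,R)$ and $\varepsilon=C_1\sqrt{\Gamma/n}$. If $\varepsilon\ge R$, return $\rho$. Otherwise run Theorem~\ref{thm:universal}, and return $\rho$ if it asks for more than $n$ copies. Lemma~\ref{lem:alloc}(b) gives $\Gamma_t(\sigma,\varepsilon)\le C\Gamma$ throughout the ball. For large $C_1$, this proves $\cQ_{n,t}\le\min\{R,\varepsilon\}$.

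For the expected risk, let $u_j=C_22^j\sqrt{\Gamma/n}$ for $j\ge1$. If $u_j<R$, divide $\lfloor n2^{-j}\rfloor$ copies among $Cj$ runs of the preceding procedure. For large $C_2$, median selection gives an estimate $\widehat\sigma_j$ whose error exceeds $u_j$ with probability at most $8^{-j}$. If $u_j\ge R$, put $\widehat\sigma_j=\rho$. Output a state in $\bigcap_{j\ge j_0}\cB_{u_j}(\widehat\sigma_j)$, for the least $j_0$ that makes this set nonempty. Its error exceeds $2u_j$ with probability at most $2\cdot8^{-j}$, so its expected error is at most $C\sqrt{\Gamma/n}$. Using the better of this procedure and the constant estimate $\rho$ completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and future work}

The coefficient~\eqref{eq:Gamma} describes local tomography from single copies to fully collective measurements, and one procedure attains it without knowing the center. The bosonic and fermionic staircases work under the same square-summability condition~\eqref{eq:stair}, which is why the two bounds meet.

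Three questions are left open. We treat expected risk and constant confidence, so the optimal dependence on a small failure probability is not determined. The procedure is adaptive, and we do not know how many rounds of adaptation the optimal rate needs. Finally, we give no efficient circuit for the measurement in Proposition~\ref{prop:measure}.

\end{document}
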